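# The best kernel for learning halfspaces by regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the smallest classification error that regularized least squares can achieve with any kernel when it learns a noise-free halfspace from $m$ uniform examples on $S^{n-1}$. The kernel may depend on the sample points, but not on their labels. The result holds for all $n\ge 34$ and $m\ge n$. For $m\le 2^n$, no kernel improves on the rate $\sqrt{n/m}$ by more than a factor $O((\log m)^{1/4})$. For $m\ge 2^n$, the optimal error is of order $n^{1/4}m^{-\frac12-\frac1{2(n-2)}}$.

*Keywords:* Computational learning theory; Halfspaces; Regularized least squares; Kernel; Sample complexity

## 1. Introduction

A regression method becomes a classifier when one takes the sign of its output. Minh [14] showed that regularized least squares with the linear kernel learns halfspaces on the sphere in this way, with error $O(\sqrt{n/m})$ at any fixed level of monotonic noise. This order does not improve when the noise disappears, although noise-free halfspaces can be learned with error $O(n/m)$.

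Since the algorithm accepts any kernel, it is natural to ask how much of this gap a better kernel can close. We answer this question with matching upper and lower bounds. A better kernel can help, but almost all of the gap remains.

### 1.1. Organization of the paper

Sections 2 and 3 describe the problem and earlier work, and Section 4 defines the algorithms. Section 5 states the results, and Section 6 contains the proofs.

## 2. The binary classification problem

Let $X=S^{n-1}$ carry the uniform probability measure $\rho_X$. A learner receives independent points $x_1,\dots,x_m$ drawn from $\rho_X$, with labels $y_i\in\{-1,1\}$, and returns a function $f:X\to\mathbb R$. Its error is $\rho_X(X_f)$, where $X_f$ is the set on which $\operatorname{sgn}f$ differs from the target. The convention for $\operatorname{sgn}0$ plays no role.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. These constants never depend on $n$ or $m$.

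## 3. The problem of learning halfspaces

### 3.1. Noise-free halfspaces

The target is $\operatorname{sgn}\langle w,\cdot\rangle$ for an unknown $w\in S^{n-1}$, and $y_i=\operatorname{sgn}\langle w,x_i\rangle$. This is the zero-noise case of the model in [14].

### 3.2. Previous work

Long [12, 13] showed that the sample complexity of this problem is $\Theta(n/\epsilon)$. Servedio's Average algorithm [19] and least squares with the linear kernel [14] learn from about $n/\epsilon^2$ examples. Statistical physics calculations predict that least squares converges more slowly than the maximum margin classifier, both for the linear kernel [16] and for Gaussian models of kernel features [5].

Lower bounds for all kernels or all linear estimators are known for the square loss; see [7, 10], and [20] for random features. They do not bound the classification error. Indeed, the linear kernel never approximates the target in square loss, yet its classification error tends to zero. The lower bounds of Daniely, Linial and Shalev-Shwartz [6] do concern classification, but in the agnostic model with worst-case distributions. We know of no published result that determines the best rate over all kernels in the present setting.

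## 4. RKHS and the regularized least squares algorithm

**Algorithm 1.** Given a positive definite kernel $K$, its reproducing kernel Hilbert space $\mathcal H_K$, and $\lambda>0$, return
$$
f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.
$$

The solution is $\sum_i\alpha_iK(x_i,\cdot)$, where $(K[x]+\lambda mI)\alpha=y$ and $K[x]$ is the Gram matrix. If $K$ and $\lambda$ are chosen without the labels, it has the form
$$
f(x)=a_0(x)+\sum_{i=1}^m a_i(x)y_i. \tag{1}
$$
We call (1) a *linear rule* when the $a_i$ are measurable functions of $x,x_1,\dots,x_m$ and, possibly, of independent randomness such as further unlabeled data.

Conversely, every linear rule with $a_0=0$ is an instance of Algorithm 1, up to a positive factor and a null set. To see this, redefine $a_i(x_j)=\delta_{ij}$ and take $K(x,t)=\sum_ia_i(x)a_i(t)$.

For $m\ge n$, define
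$$
D_j=\binom{j+n-2}{j},\qquad \beta_j=\sqrt{\frac{n}{j(j+n)}},\qquad \kappa=\min\{j:D_j\ge m\},\qquad \beta=\beta_\kappa .
$$
The following linear rule will turn out to be optimal.

**Algorithm 2.** Given a test point $x$, let $\theta_i$ be the normalized projection of $x_i$ onto $x^\perp$. Run Algorithm 1 on the pairs $(\theta_i,y_i)$, with kernel $K_0(\theta,\theta')=\frac2\pi\arcsin\langle\theta,\theta'\rangle$ and $\lambda=\beta/m$. Call the result $g_x$, and return
$$
f(x)=\sum_{i=1}^m\operatorname{sgn}\langle x,x_i\rangle\,\big(y_i-g_x(\theta_i)\big).
$$

## 5. Main results of the paper

**Theorem 1.** *Let $n\ge34$ and $m\ge n$, and let $w$ be uniform on $S^{n-1}$. Every linear rule satisfies*
$$
\mathbb E\,\rho_X(X_f)\gtrsim\sqrt{n\beta/m}.
$$
*In particular, this holds for Algorithm 1 with any $K$ and $\lambda$ chosen without the labels.*

**Theorem 2.** *Let $n\ge4$ and $m\ge n$. For every $w$, Algorithm 2 satisfies*
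$$
\mathbb E\,\rho_X(X_f)\lesssim\sqrt{n\beta/m}.
$$

**Remark 1.** The bounds $(p/q)^q\le\binom pq\le(ep/q)^q$ give $\kappa\asymp\log m/\log(2+n/\log m)$ for $m\le2^n$, and $\kappa\asymp nm^{1/(n-2)}$ for $m\ge2^n$. For $n\ge34$, the minimax expected error over all kernels is therefore of order
$$
\begin{cases}
\sqrt{\dfrac nm}\,\Big(\dfrac{\log(2+n/\log m)}{\log m}\Big)^{1/4},& n\le m\le2^n,\\[3mm]
n^{1/4}\,m^{-\frac12-\frac1{2(n-2)}},& m\ge2^n.
\end{cases}
$$

**Remark 2.** Let $\epsilon$ be smaller than a suitable absolute constant. If $1/\epsilon$ is bounded by a fixed polynomial in $n$, the best kernel needs $\Theta(n/\epsilon^2)$ examples to reach expected error $\epsilon$. The linear kernel of [14] is thus optimal in this range, even without noise. For $\epsilon\le2^{-n}$, the best kernel needs $\Theta(\sqrt n\,\epsilon^{-2+2/(n-1)})$ examples.

**Remark 3.** The exponent $\frac12+\frac1{2(n-2)}$ is Beck's exponent [2] for spherical cap discrepancy on $S^{n-2}$. The dimension drops by one because only targets near the equator of the test point are hard to classify.

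## 6. Proofs of main results

### 6.1. Proof methodology

Fix the test point $x$, put $N=n-1$, and identify $x^\perp$ with $\mathbb R^N$. Each $x_i$ is a positive multiple of $(\tau_i,\theta_i)\in\mathbb R\times S^{N-1}$. Here $\theta_i$ is uniform and independent of $\tau_i$. The variable $\tau_i$ is a standard normal variable divided by the norm of an independent standard normal vector in $\mathbb R^N$. For a target proportional to $(s,u)$, the correct label of $x$ is $\operatorname{sgn}s$, and
$$
y_i=\operatorname{sgn}(s\tau_i+\langle u,\theta_i\rangle).
$$
To be accurate, a rule must make its value on the equator,
$$
F(u)=a_0+\sum_ia_i\operatorname{sgn}\langle u,\theta_i\rangle ,
$$
small compared with its variation in $s$.

Algorithm 2 achieves this by regression, in the spirit of partialling out [18] and kernel quadrature [1, 15]. For the lower bound, we show that $F$ cannot be too small, however the weights are adapted to the sample. This uses decoupling, as in Bourgain's work on random subsystems [4], together with Maurey's random sparsification [17] and a sample compression argument.

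We begin with some facts on spherical harmonics [8]. Let $\mathcal Th(\theta)=\int\operatorname{sgn}\langle u,\theta\rangle h(u)\,du$, where $du$ is the uniform probability measure on $S^{N-1}$. Then $\mathcal T^2$ has kernel $K_0$. The harmonics of degree $j$ form a space of dimension $d_j=D_j-D_{j-2}$, with $D_{-1}=D_{-2}=0$. On this space $\mathcal T$ acts as a scalar $\gamma_j$, which vanishes for even $j$. For odd $j$,
$$
|\gamma_j|=\frac{\Gamma(N/2)\Gamma(j/2)}{\pi\,\Gamma((j+N)/2)}.
$$

**Lemma 1.** *For $j\ge1$ we have $\gamma_j^2\lesssim\beta_j/D_j$ and $d_j\gamma_j^2\lesssim\beta_j/j$. Moreover, for $\ell\ge1$,*
$$
\sum_{j\ge\ell}d_j\gamma_j^2\lesssim\beta_\ell,\qquad \sum_{1\le j\le\ell}d_j\gamma_j^2\beta_j^{-2}\lesssim\beta_\ell^{-1}.
$$

**Proof.** The duplication formula gives $\Gamma(t/2)^2\asymp2^{-t}\Gamma(t)/\sqrt t$ for $t\ge1$. Hence
$$
\gamma_j^2\lesssim\frac{\beta_j}{D_j}\cdot\frac{j+N}{jN}.
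$$
Since $d_j/D_j\lesssim N/(j+N)$, the first two bounds follow. The two sums are then bounded using the fact that $\sqrt j\,\beta_j$ is decreasing. $\square$

We will also use that $\beta_j$ is decreasing and $j\beta_j$ is increasing.

### 6.2. The optimal algorithm

**Proof of Theorem 2.** Fix $x$ and $w$. By symmetry, assume that $w$ is a positive multiple of $(s,u)$ with $s>0$ and $|u|=1$. Let $\mathbf K=(K_0(\theta_i,\theta_j))_{i,j}$, and put
$$
M=\beta(\mathbf K+\beta I)^{-1},\qquad \sigma_i=\operatorname{sgn}\tau_i.
$$
Then $0\prec M\preceq I$ and $f(x)=\sigma^TMy$.

We first bound $\operatorname{tr}M$ from below. Let $\ell=\lfloor(\kappa-1)/4\rfloor$. Then $D_\ell\le m/2$: this is clear for $\ell=0$, and otherwise $2D_\ell\le D_{4\ell}<m$. Split $K_0$ into its parts of degree at most $\ell$ and of degree greater than $\ell$. The first contributes to $\mathbf K$ a matrix of rank at most $D_\ell$. The second contributes a positive semidefinite matrix of trace $\lesssim m\beta_{\ell+1}\lesssim m\beta$. So at least $m/4$ eigenvalues of $\mathbf K$ are $\lesssim\beta$, and $\operatorname{tr}M\gtrsim m$.

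Put $\varphi_i=\operatorname{sgn}\langle u,\theta_i\rangle$ and $\chi_i=1\{|\langle u,\theta_i\rangle|<s|\tau_i|\}$. Almost surely,
$$
y_i=\chi_i\sigma_i+(1-\chi_i)\varphi_i,\qquad\text{and}\qquad p:=\mathbb E\chi_i=\tfrac2\pi\arcsin\langle w,x\rangle .
$$
The signs $\sigma_i$ are uniform and independent of $(M,\chi,\varphi)$. Averaging over them, $f(x)$ has mean $V=\sum_iM_{ii}\chi_i$ and variance at most
$$
2\|M\operatorname{diag}(\chi)\|_F^2+|M(I-\operatorname{diag}\chi)\varphi|^2\le4\sum_i\chi_i+2|M\varphi|^2 .
$$
The matrix $M$ is unchanged by a common rotation of the $\theta_i$, so in computing expectations we may average over $u$. This gives
$$
\mathbb E|M\varphi|^2=\mathbb E\operatorname{tr}(M^2\mathbf K)\le m\beta .
$$
It also gives $\mathbb E[\chi_ih(M)]=p\,\mathbb Eh(M)$ for bounded $h$. In particular, $\mathbb EV\gtrsim mp$.

Let $V_j$ be defined like $V$ with the $j$th example deleted. By the Schur complement formula and $M^2\preceq M$,
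$$
V-V_j=\sum_i\chi_i\frac{M_{ij}^2}{M_{jj}},\qquad \sum_i\frac{M_{ij}^2}{M_{jj}}\le1 .
$$
The Efron–Stein inequality [3] now gives $\operatorname{Var}V\le\sum_j\mathbb E(V-V_j)^2\le mp$. Thus $\operatorname{Var}f(x)\lesssim m(\beta+p)$, and by Chebyshev's inequality
$$
P(f(x)\le0)\lesssim\frac{\beta+p}{mp^2}.
$$

For uniform $x$, the density of $\langle w,x\rangle$ is $\lesssim\sqrt n$. Therefore
$$
\mathbb E\rho_X(X_f)\lesssim\sqrt n\int_0^1\min\Big\{1,\frac{\beta+t}{mt^2}\Big\}dt\lesssim\sqrt{\frac{n\beta}m}+\frac{\sqrt n\log m}{m}.
$$
Finally, $m>D_{\kappa-1}\ge\kappa^2/2$, so $\beta\gtrsim1/\kappa\gtrsim m^{-1/2}$. The first term therefore dominates. $\square$

### 6.3. The lower bound for small samples

From now on $(s,u)$ is a standard normal vector, so its direction is uniform. For fixed $x$, sample points and weights, let $\mathcal E$ be the probability over $(s,u)$ that (1) misclassifies $x$. To prove Theorem 1, it suffices to show that, with probability at least $1/2$ over the sample points,
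$$
\mathcal E\gtrsim\sqrt{n\beta/m}\quad\text{simultaneously for all weights.} \tag{2}
$$
Write $a=(a_1,\dots,a_m)$ and $A=\sum_i|a_i\tau_i|$. We may assume $a\neq0$, since otherwise $\mathcal E=1/2$.

**Lemma 2.** *For every $t>0$,* $\;P_u(|F|>t)\le6\mathcal E+\sqrt{24A\mathcal E/t}$.

**Proof.** Let $q=P_u(|F|>t)$ and $p=\min\{1,qt/(4A)\}$. For all $|s|\le p$, the value of the rule differs from $F(u)$ by at most
$$
2\sum_i|a_i|\,1\{|\langle u,\theta_i\rangle|\le p|\tau_i|\}.
$$
This quantity has mean at most $2pA$, so it exceeds $t$ with probability at most $q/2$. With probability at least $q/2$ over $u$, the prediction is therefore constant on $|s|\le p$. It is then wrong on $(0,p)$ or on $(-p,0)$, each of Gaussian measure at least $p/3$. Hence $\mathcal E\ge pq/6$, which implies the claim. $\square$

**Proposition 1.** *Statement (2) holds if $n\le m\le n^3$ and $n$ exceeds a suitable absolute constant.*

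**Proof.** With probability at least $1/2$, we have $\|\tau\|_2^2\lesssim m/n$ and $|\langle\theta_i,\theta_j\rangle|\le n^{-1/3}$ for all $i\ne j$. Assume this, and put $Z_i=\langle u,\theta_i\rangle$.

Let $g$ be the part of degree at least $19$ of the Hermite expansion of $\operatorname{sgn}$. Write $F=F_0+F_1$, where $F_1=\sum_ia_ig(Z_i)$. Then $F_0$ is a polynomial of degree at most $18$, orthogonal to $F_1$. Gaussian hypercontractivity [9] gives $\|F_0\|_4\le3^9\|F_0\|_2$.

If $i\notin\{j,k,l\}$, the projection of $\theta_i$ onto the span of $\theta_j,\theta_k,\theta_l$ has length at most $2n^{-1/3}$. By Mehler's formula [9],
$$
\|\mathbb E[g(Z_i)\mid Z_j,Z_k,Z_l]\|_2\le(2n^{-1/3})^{19}.
$$
Expand $\mathbb EF_1^4$, and note that $g\in L^6$. The terms in which some index occurs exactly once contribute
$$
\lesssim n^{-19/3}\|a\|_1^4\le n^{-19/3}m^2\|a\|_2^4\le\|a\|_2^4 .
$$
The remaining terms also contribute $\lesssim\|a\|_2^4$. In the same way,
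$$
\mathbb EF_1^2\ge(\|g\|_2^2-Cmn^{-19/3})\|a\|_2^2\gtrsim\|a\|_2^2 .
$$

Thus $\|F\|_4\lesssim\|F\|_2$ and $\|F\|_2\gtrsim\|a\|_2$. By the Paley–Zygmund inequality, $P(|F|>c\|a\|_2)\ge c$ for an absolute $c>0$. Since $A\lesssim\|a\|_2\sqrt{m/n}$, Lemma 2 gives $\mathcal E\gtrsim\sqrt{n/m}$. This proves (2), because $\beta\le1$. $\square$

### 6.4. The lower bound for large samples

Let $n\ge34$. For $c\in\mathbb R^m$, put
$$
\|c\|_*=m^{1/31}\|c\|_{31/30}\ \ge\ \|c\|_1 .
$$
Let $\alpha_{ij}$ be the angle between $\theta_i$ and $\theta_j$. Its density is proportional to $\sin^{N-2}\alpha$. Since $N\ge33$, we have $\mathbb E\sin^{-31}\alpha_{ij}\lesssim1$ and $\mathbb E|\tau_i|^{31}\lesssim n^{-31/2}$. By the Markov and Hölder inequalities, with probability at least $3/4$, all $c\in\mathbb R^m$ satisfy
$$
\sum_i|c_i\tau_i|\lesssim\frac{\|c\|_*}{\sqrt n},\qquad \sum_{i\ne j}\frac{|c_ic_j|}{\sin\alpha_{ij}}\lesssim\|c\|_*^2. \tag{3}
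$$

**The scale of the weights.** Let $a_1^*\ge\dots\ge a_m^*$ be the ordered values of $|a_i|$. Choose a power of two $k\le m$ that maximizes $k^{29/30}a_k^*$. After multiplying the rule by a positive number,
$$
a_k^*=1,\qquad a_j^*\le2(k/j)^{29/30}\quad\text{for all }j. \tag{4}
$$
We say that a vector satisfying (4) *has scale $k$*. For each $k$, set
$$
H=(m/k)^{1/30},\qquad Q=C_0H^{1/30},\qquad J=k/Q,
$$
$$
\ell=\lceil33QH\rceil\kappa,\qquad r=\beta_\ell/(QH)^2,\qquad U=\sqrt{rk}.
$$
Here $C_0$ is a large absolute constant. Until the final proof of Theorem 1, implicit constants do not depend on $C_0$.

Summing (4) gives $\|a\|_*\lesssim kH$. The formula $D_j=\prod_{i=1}^{n-2}(j+i)/i$ gives
$$
D_\ell\ge(QH)^{32}D_\kappa\ge(QH)^{32}m,\qquad m>D_{\kappa-1}\ge\kappa^{30}/30!\,.
$$
The second inequality implies $\beta\gtrsim m^{-1/30}$. Since $\beta_\ell\gtrsim\beta/(QH)$, we obtain
$$
U^2\gtrsim k\beta(QH)^{-3}\gtrsim Q^{-3}H^{-4}. \tag{5}
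$$

**Increments.** Let $g,g'$ be independent standard normal vectors in $\mathbb R^N$, with joint law $\nu$. For functions of $(g,g')$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. Put
$$
u_\pm=g\cos\frac{\pi r}2\pm g'\sin\frac{\pi r}2,\qquad
\psi_\theta=\tfrac12\big(\operatorname{sgn}\langle u_+,\theta\rangle-\operatorname{sgn}\langle u_-,\theta\rangle\big).
$$
Then $\psi_\theta\in\{0,\pm1\}$ and $\|\psi_\theta\|^2=r$. Write $\psi_\theta=\zeta_\theta+\xi_\theta$, where $\zeta_\theta$ is the part of harmonic degree at most $\ell$ in the variable $\theta$.

**Lemma 3.** *The following hold.*

(a) *$\|\zeta_\theta\|^2\lesssim r/(QH)^2$ and $r/2\le\|\xi_\theta\|^2\le r$.*

(b) *There is $\mu\lesssim Q^{-15}U/m$ such that $\mathbb E_\theta\langle h,\xi_\theta\rangle^2\le\mu^2\|h\|^2$ for all $h\in L^2(\nu)$.*

(c) *If $\theta$ and $\theta'$ form the angle $\alpha$, then $\langle\psi_\theta^2,\psi_{\theta'}^2\rangle\lesssim r^2/\sin\alpha$.*

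**Proof.** (a) By rotation invariance, the norms do not depend on $\theta$. Parseval's identity in $\theta$ therefore gives $\|\zeta_\theta\|^2+\|\xi_\theta\|^2=r$.

Let $P_j$ be the Gegenbauer polynomial of $S^{N-1}$ with $P_j(1)=1$, and write $\hat u=u/|u|$. By the addition formula,
$$
\|\zeta_\theta\|^2=\tfrac12\sum_{j\le\ell}d_j\gamma_j^2\,\mathbb E\big[1-P_j(\langle\hat u_+,\hat u_-\rangle)\big].
$$
On $[-1,1]$ we have $|P_j'|\le P_j'(1)=j(j+N-2)/(N-1)\lesssim\beta_j^{-2}$. Also $|\hat u_\pm-\hat g|\lesssim r|g'|/|g|$, so $\mathbb E[1-\langle\hat u_+,\hat u_-\rangle]\lesssim r^2$. Lemma 1 gives $\|\zeta_\theta\|^2\lesssim r^2/\beta_\ell=r/(QH)^2$, which is at most $r/2$ for large $C_0$.

(b) Let $h_\pm$ be the conditional expectation of $h$ given $\hat u_\pm$, viewed as a function on the sphere. Then $\langle h,\psi_\theta\rangle=\frac12\mathcal T(h_+-h_-)(\theta)$, and $\langle h,\xi_\theta\rangle$ is its part of degree greater than $\ell$. We may thus take
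$$
\mu^2=\max_{j>\ell}\gamma_j^2\lesssim\frac{\beta_\ell}{D_\ell}\le\frac{r}{(QH)^{30}m}=\frac{U^2}{Q^{30}m^2}.
$$

(c) If $\psi_\theta\ne0$, then $|\langle g,\theta\rangle|\le\tan(\pi r/2)\,|\langle g',\theta\rangle|$. The pair $(\langle g,\theta\rangle,\langle g,\theta'\rangle)$ has density at most $1/(2\pi\sin\alpha)$. Integrating first over $g$ and then over $g'$ gives the bound. $\square$

Write $\psi_i=\psi_{\theta_i}$ and $\psi(c)=\sum_ic_i\psi_i$, and similarly for $\zeta$ and $\xi$. The next lemma says that the $\xi_i$ are almost orthogonal.

**Lemma 4.** *With probability at least $1-O(1/Q)$, all $c\in\mathbb R^m$ satisfy*
$$
\sum_j|\langle\xi(c)-c_j\xi_j,\xi_j\rangle|\le Q^{-2}U\big(\|\xi(c)\|+\sqrt r\|c\|_2\big), \tag{6}
$$
$$
\|\xi(c)\|\le\sqrt r\|c\|_2+Q^{-2}U\|c\|_\infty. \tag{7}
$$

**Proof.** Put $\mathcal N(c)^2=\|\xi(c)\|^2+r\|c\|_2^2$. For $S\subset\{1,\dots,m\}$, let
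$$
\Lambda_S=\sup_c\sum_{j\notin S}|\langle\xi(c),\xi_j\rangle|,
$$
where $c$ ranges over the vectors supported in $S$ with $\mathcal N(c)\le1$.

We use the symmetrization and contraction inequalities [11, Lemma 6.3 and Theorem 4.12] in the following form. For independent variables $\xi_j$, a class of real functions $\phi$, and independent uniform signs $\delta_j$,
$$
\Big\|\sup_\phi\sum_j|\phi(\xi_j)|\Big\|_{L^2}\le\sup_\phi\sum_j\mathbb E|\phi(\xi_j)|+4\Big\|\sup_\phi\Big|\sum_j\delta_j\phi(\xi_j)\Big|\Big\|_{L^2}.
$$
Apply this to $\Lambda_S$, conditionally on $(\theta_i)_{i\in S}$. The first term on the right is at most $m\mu$. The square of the last supremum is at most
$$
\frac1r\sum_{i\in S}\Big\langle\xi_i,\sum_{j\notin S}\delta_j\xi_j\Big\rangle^2,
$$
whose mean is at most $m^2\mu^2$ by Lemma 3. Hence $\mathbb E\Lambda_S^2\le25m^2\mu^2$.

Now let $S$ be a uniformly random subset. Given $j\notin S$, the mean of $\xi(c1_S)$ over $S$ is $\frac12(\xi(c)-c_j\xi_j)$. Also $\mathbb E_S\,\mathcal N(c1_S)^2\le\mathcal N(c)^2$. The left side of (6) is therefore at most
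$$
4\,\mathbb E_S\sum_{j\notin S}|\langle\xi(c1_S),\xi_j\rangle|\le4(\mathbb E_S\Lambda_S^2)^{1/2}\mathcal N(c).
$$
Since $m\mu\lesssim Q^{-15}U$, Markov's inequality gives (6).

Finally, $\|\xi(c)\|^2-r\|c\|_2^2$ is at most $\|c\|_\infty$ times the left side of (6). Dividing by $\|\xi(c)\|+\sqrt r\|c\|_2$ gives (7). $\square$

**Sparse approximations.** Let $a$ have scale $k$. Write $a=a'+a''$, where $a'$ keeps the $\lfloor J\rfloor$ entries of largest absolute value. Let $b_i=\operatorname{sgn}a_i$ if the rank of $|a_i|$ lies in $(J,k]$, and let $b_i=0$ otherwise. By (4),
$$
\|a''\|_\infty\le2Q,\qquad \|a''\|_2\lesssim Q^{7/15}\sqrt k,\qquad \sum_ia_i''b_i\ge k/2. \tag{8}
$$

Call a triple $(\tilde a',\tilde a'',\tilde b)\in\mathbb Z^m\times(QH\mathbb Z)^m\times(Q\mathbb Z)^m$ *admissible* if each of its vectors has at most $C_1J$ nonzero entries and $\ell_1$ norm at most $C_1m$. Here $C_1$ is a sufficiently large absolute constant, independent of $C_0$.

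**Lemma 5.** *Assume (3). For every $a$ of scale $k$, there is an admissible triple such that*
$$
\|\psi(\tilde a'-a')\|+\|\zeta(\tilde a''-a'')\|+\|\zeta(\tilde b-b)\|\lesssim Q^{-1/2}U, \tag{9}
$$
$$
\|\psi(\tilde a'+\tilde a''-a)\|_{L^4(\nu)}+\|\psi(\tilde b-b)\|_{L^4(\nu)}\lesssim Q^{3/2}H^2U. \tag{10}
$$

**Proof.** Let $(c,\Delta)$ be one of $(a',1)$, $(a'',QH)$ and $(b,Q)$, and put $\bar c_i=\min\{|c_i|,\Delta\}$. In each case,
$$
\Delta\le QH,\qquad \|\bar c\|_1\lesssim\Delta J,\qquad \|\bar c\|_*\lesssim kH .
$$

Round each $c_i$ independently to a neighboring multiple $\tilde c_i$ of $\Delta$, so that $\mathbb E\tilde c_i=c_i$. The expected number of nonzero entries is at most $\|\bar c\|_1/\Delta\lesssim J$. Also $\mathbb E\|\tilde c\|_1=\|c\|_1\lesssim m$.

The rounding errors are centered and bounded by $\Delta$, with variances at most $\Delta\bar c_i$. Therefore
$$
\mathbb E\|\psi(\tilde c-c)\|^2\lesssim r\Delta^2J,\qquad \mathbb E\|\zeta(\tilde c-c)\|^2\lesssim\frac{r\Delta^2J}{(QH)^2}\le\frac{U^2}Q .
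$$
For $c=a'$, the first bound equals $U^2/Q$. Expanding the fourth moment and using Lemma 3(c), (3) and (5), we get
$$
\begin{aligned}
\mathbb E\|\psi(\tilde c-c)\|_{L^4(\nu)}^4
&\le3\Delta^2\Big\|\sum_i\bar c_i\psi_i^2\Big\|^2+\Delta^3r\|\bar c\|_1\\
&\lesssim\Delta^2r^2\|\bar c\|_*^2+\Delta^3r\|\bar c\|_1\\
&\lesssim Q^2H^4U^4+Q^3H^4U^2\ \lesssim\ Q^6H^8U^4 .
\end{aligned}
$$
By Markov's inequality, some outcome satisfies all these bounds up to an absolute factor. $\square$

Set $T=(QH)^4U$. To each admissible triple attach
$$
B=\{|\psi(\tilde a'+\tilde a'')|>T\},\qquad h_1=\big(\psi(\tilde a')+\zeta(\tilde a'')\big)1_{B^c},\qquad h_2=\xi(\tilde b)1_B .
$$
The functions $h_1$ and $h_2$ depend on few sample points, and this limits their correlation with $\xi(b)$.

**Lemma 6.** *With probability at least $1-O(1/Q)$, inequalities (6) and (7) hold, and*
$$
|\langle\xi(b),h\rangle|\lesssim Q^{-1/2}U\|h\| \tag{11}
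$$
*for every admissible triple, both $h\in\{h_1,h_2\}$, and every $b\in\{0,\pm1\}^m$ with at most $k$ nonzero entries.*

**Proof.** An integer vector is determined by its support, its signs, and the partial sums of its absolute values. With $J'=C_1J$, each vector of a triple can therefore be chosen in at most
$$
(em/J')^{J'}\,2^{J'}\,(eC_1m/J')^{J'}
$$
ways. Since $m/J\le Q^{901}$, there are at most $Q^{C_2J}$ triples, for an absolute constant $C_2\ge1$.

Fix a triple and $h$. Condition on the at most $3J'$ points $\theta_i$ indexed by the supports of the triple. These points determine $h$. Call any other index $i$ *exceptional* if
$$
|\langle h,\xi_i\rangle|>\frac{U\|h\|}{kQ}.
$$
These events are independent. By Lemma 3(b), the expected number of exceptional indices is at most $m\mu^2k^2Q^2/U^2\lesssim Q^{-27}J$.

Let $j=\lfloor C_2J\rfloor+1$. For large $C_0$, the probability of at least $j$ exceptional indices is at most $(CQ^{-27}J/j)^j\le Q^{-2j}$. By a union bound, with probability at least $1-2/Q$, every triple and both choices of $h$ have at most $C_2J$ exceptional indices.

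On this event, let $S$ consist of the exceptional indices and the supports, so that $|S|\lesssim J$. By (7),
$$
\|\xi(b1_S)\|\lesssim\sqrt{rJ}+Q^{-2}U\lesssim Q^{-1/2}U .
$$
The indices outside $S$ contribute at most $U\|h\|/Q$ to the left side of (11). $\square$

**Proposition 2.** *Assume (3) and the conclusions of Lemma 6. If $C_0$ is large enough, then for every $a$ of scale $k$, the function $G=\psi(a)$ satisfies*
$$
\|\min\{|G|,T\}\|\ge U/20 .
$$

**Proof.** Suppose the inequality fails. Take the triple from Lemma 5, and put $Y=\xi(b)$ and $W=\xi(a'')$. By (7) and (8),
$$
\|Y\|\le2U,\qquad \|W\|\lesssim Q^{7/15}U .
$$
By (6), (8) and Lemma 3(a),
$$
\langle Y,W\rangle\ge\big(\tfrac14-O(Q^{-1})\big)U^2. \tag{12}
$$
We will contradict this by estimating the inner product separately on $B$ and on $B^c$. Let $R=\psi(\tilde a'+\tilde a'')-G$.

*On $B$.* Here $|G|>T/2$ or $|R|>T/2$. Our assumption and (10) give
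$$
\nu(B)\lesssim\frac{U^2}{T^2}+\frac{Q^6H^8U^4}{T^4}\lesssim(QH)^{-8}.
$$
By (9) and (10),
$$
\|Y1_B-h_2\|\le\nu(B)^{1/4}\|\psi(\tilde b-b)\|_{L^4(\nu)}+\|\zeta(\tilde b-b)\|\lesssim Q^{-1/2}U .
$$
Together with (11), this yields
$$
\|h_2\|^2=\langle Y,h_2\rangle+\langle h_2-Y1_B,h_2\rangle\lesssim Q^{-1/2}U\|h_2\| .
$$
Hence $\|Y1_B\|\lesssim Q^{-1/2}U$, and
$$
|\langle Y,W1_B\rangle|\lesssim Q^{-1/30}U^2. \tag{13}
$$

*On $B^c$.* Here either $|G|\le2T$, or $|R|\ge|G|/2>T$. So
$$
G^21_{B^c}\le4\min\{G^2,T^2\}+4R^4/T^2,
$$
and therefore $\|G1_{B^c}\|\le(\frac1{10}+O(Q^{-1}))U$.

Since $G=\psi(a')+\zeta(a'')+W$, inequality (9) gives
$$
\|W1_{B^c}-G1_{B^c}+h_1\|\lesssim Q^{-1/2}U .
$$
In particular $\|h_1\|\lesssim Q^{7/15}U$, so (11) gives $|\langle Y,h_1\rangle|\lesssim Q^{-1/30}U^2$. It follows that
$$
|\langle Y,W1_{B^c}\rangle|\le\big(\tfrac15+O(Q^{-1/30})\big)U^2. \tag{14}
$$

For large $C_0$, (13) and (14) contradict (12). $\square$

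**Proof of Theorem 1.** Suppose first that $m\ge n^3$. The sum of $1/Q=C_0^{-1}(k/m)^{1/900}$ over the powers of two $k\le m$ is $O(1/C_0)$. Fix $C_0$ large enough. With probability at least $1/2$, inequality (3) and the conclusions of Lemma 6 then hold for all these $k$.

On this event, take any weights with $a\ne0$, normalized to have scale $k$. We have $G=\frac12(F(u_+)-F(u_-))$, and both $u_\pm$ are standard normal. Thus $\nu(|G|>t)\le2P_u(|F|>t)$. By Proposition 2 and Lemma 2,
$$
U^2\lesssim\int_0^Tt\,P_u(|F|>t)\,dt\lesssim T^2\mathcal E+T^{3/2}\sqrt{A\mathcal E}.
$$
Hence $\mathcal E\gtrsim\min\{U^2/T^2,\ U^4/(AT^3)\}$.

Since $QH\asymp(m/k)^{31/900}$ and $m\ge n^3$, the first term satisfies
$$
U^2/T^2=(QH)^{-8}\gtrsim m^{-1/3}\ge\sqrt{n\beta/m}.
$$
For the second term, (3) gives $A\lesssim kH/\sqrt n$. Using (5), we obtain
$$
\frac{U^4}{AT^3}=\frac{U}{A(QH)^{12}}\gtrsim\sqrt{\frac{n\beta}{k}}\,(QH)^{-29/2}\gtrsim\sqrt{\frac{n\beta}m},
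$$
because $\frac{29}2\cdot\frac{31}{900}<\frac12$. This proves (2) for $m\ge n^3$.

For $m<n^3$ and large $n$, Proposition 1 applies. Only finitely many pairs $(n,m)$ with $n\ge34$ remain. For these, a rule that uses $m$ examples is also a rule that uses $n^3$ examples, so its expected error is at least a positive absolute constant. $\square$

## 7. Conclusion and future directions

We have determined the best classification error that regularized least squares can reach for noise-free halfspaces on the sphere, over all kernels chosen without the labels. Unless the sample size is exponential in the dimension, the linear kernel is optimal up to a factor $O((\log m)^{1/4})$.

Our lower bound leaves the dimensions $4\le n\le33$ open. We expect Theorem 2 to be sharp there too. The optimal kernel we construct depends on the sample points, and we do not know whether a kernel fixed in advance can achieve the same rate. Finally, our results do not cover choices of $K$ or $\lambda$ that use the labels, such as cross-validation.
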